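# Near-Minimax Deconvolution Under Elliptical Symmetry With Independent Errors of Known Variance and Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the recovery of an elliptically contoured density on $\mathbb R^d$, $d\ge2$, from one sample contaminated by errors of unknown distribution. The density has unknown center, scatter and generator, Sobolev smoothness $\alpha>d/2$, and a bounded exponential moment. The errors have independent centered coordinates with known variances, bounded fourth moments, and characteristic functions whose moduli are at least a multiple of $(1+|t|)^{-\beta}$, where $\beta>1/2$. For sufficiently large class constants, we prove that the minimax integrated squared risk is

$$N^{-2\alpha/(2\alpha+d+\max\{4\beta,\,2\beta+3\})}$$

up to logarithmic factors. One estimator attains this rate without knowing $\alpha$ or $\beta$, and the lower bound already holds for radial densities. If the variances are unknown, no polynomial rate is possible over the radial class. If the signal is centered and has a known nondiagonal shape matrix, the variances are not needed.

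**INDEX TERMS** Deconvolution, elliptical distribution, minimax risk, radial symmetry, unknown error distribution.

## I. INTRODUCTION

Radial and elliptically contoured distributions are basic models of multivariate analysis [1]. Bak and Koo [2] asked what radial symmetry contributes when a planar signal $X$ is observed through $Y=X+\varepsilon$. For a known error law with isotropic polynomial Fourier decay, they found that symmetry of the signal lowers the effective dimension away from the origin. Their last case, a radial signal with nonradial errors, suggests a further use of symmetry. Any departure of $Y$ from symmetry is caused by the errors, so the data carry information about the error law.

This study determines how far that information can replace knowledge of the error law. We consider elliptical signals with Sobolev smoothness $\alpha>d/2$ and an exponential moment. The errors have independent centered coordinates with bounded fourth moments, and they are ordinary smooth of order at most $\beta$, where $\beta>1/2$. Their variances are known, but their distributions may be different, asymmetric and otherwise unknown.

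Write the integrated squared risk as $N^{-2\alpha/(2\alpha+\kappa)}$. The following table compares our result with two benchmarks for errors with independent coordinates.

| Signal | Known about the errors | $\kappa$ |
|---|---|---|
| No symmetry | Whole law | $d+2d\beta$, see [3] |
| Radial | Whole law | At most $d+2\beta$, see Section IV |
| Radial or elliptical | Variances | $d+\max\{4\beta,2\beta+3\}$, up to logarithms |

In the plane with $\beta\ge3/2$, which includes Laplace errors, the first and last exponents are equal. Thus symmetry and the variances together are worth as much as the whole error law. When $d\ge3$ and $\beta>3/(2d-2)$, they are worth strictly more. The last two rows show that ignorance of the error law nevertheless costs a power of $N$, with a change of regime at $\beta=3/2$.

The main difficulty is that the characteristic function of a Sobolev density can be negligible on long stretches and then reappear. A logarithmic derivative therefore cannot be integrated outward from the origin. Our main tool is an identity that recovers the error transform from any elliptical shell on which the signal is visible, together with a small neighborhood of the origin. The data select the shells.

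Section II reviews earlier work, and Section III introduces the model and the identity. Section IV gives the estimator and the main bounds. Section V treats signals of known shape, including pointwise risk and unknown variances. Section VI lists open questions, and the Appendix contains the proofs.

## II. OVERVIEW OF THE LITERATURE

Optimal rates for known errors are given in [4] and, in several dimensions, in [3]. Unknown errors have been handled with an auxiliary error sample [5], or by contrasting an asymmetric signal with symmetric errors [6]. With repeated measurements one can use Kotlarski's identity [7]. The rates in [8] and [9] require a signal transform without zeros, while [10] obtains identification when zeros are present.

The closest work is that of Gassiat, Le Corff and Lehéricy [11]. They showed that independence of two blocks of errors identifies a light-tailed signal with suitably dependent blocks, and we take from them the idea of exploiting this independence. They need neither symmetry nor ordinary smoothness nor known variances. Their rate for compactly supported signals is $(\log\log N/\log N)^{2\alpha}$, and they ask whether restricting the error class can give minimax rates that depend on the errors. Our results answer this question for the elliptical models considered here. Their method has also been applied to signals supported on a sphere [12] and to repeated measurements [13].

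Three other ideas used below have precedents. The logarithmic difficulty of separating a Gaussian component is known from [14] and [15], and Theorem 4 is an instance of it. Estimating the terms of a Taylor series from independent subsamples is a known bias reduction device; see, for example, [16]. Finally, the rational angles in Theorem 5 reflect the classical nonuniqueness in the Dirichlet problem for the wave equation [17].

## III. PRELIMINARIES

We observe $N$ independent copies of $Y=X+\varepsilon$ in $\mathbb R^d$, where $d\ge2$ and $X$ is independent of $\varepsilon$. Put $\mathcal Ff(\gamma)=\int f(x)e^{i\langle\gamma,x\rangle}dx$ and $|\gamma|_\Sigma=(\gamma^\top\Sigma\gamma)^{1/2}$. The $L_2$-norm is denoted by $\|\cdot\|_2$. The density $f$ of $X$ is *elliptical* if

$$\mathcal Ff(\gamma)=e^{i\langle\gamma,\mu\rangle}g(|\gamma|_\Sigma)$$

for a vector $\mu$, a positive definite matrix $\Sigma$, and a real even function $g$.

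Throughout, $\alpha>d/2$. Let $\mathcal E_\alpha(Q)$ be the class of elliptical densities with

$$\int(1+|\gamma|^2)^\alpha|\mathcal Ff(\gamma)|^2d\gamma\le Q^2,\qquad\int e^{|x|}f(x)\,dx\le Q.$$

When $\Sigma$ is unknown, we normalize it to be the covariance matrix of $X$. For a given correlation matrix $\Sigma$, let $\mathcal S_\alpha^\Sigma(Q)$ be the subclass with $\mathcal Ff=g(|\cdot|_\Sigma)$ for some $g$. The radial class is $\mathcal S_\alpha(Q)=\mathcal S^I_\alpha(Q)$.

Let $\mathcal N_\beta(L)$ consist of the error laws with independent centered coordinates $\varepsilon^{(j)}$ such that $\mathbb E(\varepsilon^{(j)})^4\le L$ and the characteristic functions $a_j$ satisfy

$$|a_j(t)|\ge L^{-1}(1+|t|)^{-\beta},\qquad t\in\mathbb R.$$

The subclass with prescribed positive variances $\sigma_1^2,\dots,\sigma_d^2$ is $\mathcal N_\beta(L,\sigma)$.

The letters $c,C,M$ denote positive constants that may change between occurrences. They depend only on the class parameters and, for pointwise risk, on the evaluation point. All statements concern sufficiently large $N$.

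Two coordinates suffice to recover $g$. After rescaling, their characteristic function has the form

$$\phi(s,t)=g(\sqrt U)\,a(s)\,b(t),\qquad U=s^2+2rst+t^2,\quad 0\le r<1,\tag{1}$$

where $a$ and $b$ are characteristic functions without zeros. Put $G(u)=\log|g(\sqrt u)|$ and $A=\frac12\log|ab|$. Wherever $\phi\neq0$,

$$\Psi(s,t):=\tfrac12\log|\phi(s,t)\phi(t,s)|=G(U)+A(s)+A(t).$$

With $s_\rho=\rho/\sqrt{2+2r}$, this gives

$$G(\rho^2)=\Psi(s_\rho,s_\rho)-2A(s_\rho).\tag{2}$$

To recover $A(s_\rho)$, let $z=t+rs$. For a kernel $k(s,t)$, define

$$\Lambda_k(\Psi)=\int_{\mathbb R}(k\Psi)(s_\rho,t)\,dt-\int_{\mathbb R}(k\Psi)(0,t)\,dt-\int_0^{s_\rho}\!\!\int_{\mathbb R}(\partial_sk)\Psi\,dt\,ds.$$

**Proposition 1:** *Let $e$ be a smooth probability density supported in $[0.64\rho^2,4\rho^2]$, and suppose that $g(\sqrt u)\ne0$ on its support.*

*(i) Let $\psi$ be smooth and supported in $(0,s_\rho)$, with $\int2s\psi(s)ds=1$. For*

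$$k=(1-s_\rho^2\psi(s))\,|z|\,e(U),\tag{3}$$

*we have $A(s_\rho)=\Lambda_k(\Psi)-s_\rho^2\int\psi'A$.*

*(ii) If $r>0$ and*

$$k=\Big(|z|-\frac{1-r^2}{r}\,s\operatorname{sgn}z\Big)e(U),\tag{4}$$

*then $A(s_\rho)=\Lambda_k(\Psi)$.*

We take $\psi$ to be supported near zero, where identities of Kotlarski type apply. Let $v$ be the variance of the law with characteristic function $a$. Since $\partial_s\log\phi=2(s+rt)G'(U)+(\log a)'(s)$, we have for small $t$

$$(1-r^2)\frac{d}{dt}G(t^2)=t\big[v+\operatorname{Re}(\partial_s^2-r\partial_s\partial_t)\log\phi(0,t)\big],\tag{5}$$

$$r\frac{d}{dt}G(t^2)=\operatorname{Re}\partial_s\log\phi(0,t).\tag{6}$$

## IV. MINIMAX DECONVOLUTION OF ELLIPTICAL DENSITY FUNCTIONS

Put

$$\ell=\log N,\qquad K=\lceil\ell\rceil,\qquad n=\lfloor N/(K+2)\rfloor,\qquad\nu=\ell^2/\sqrt n.$$

Split the sample into a preliminary group and groups $0,\dots,K$, each of size $n$.

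*Step 1: center and shape.* Let $\hat\mu$ and $\hat S$ be the averages of $Y1\{|Y|\le n^{1/4}\}$ and $YY^\top1\{|Y|\le n^{1/4}\}$ over the preliminary group. Set

$$\hat\Sigma=\hat S-\hat\mu\hat\mu^\top-\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2).$$

If $\hat\Sigma$ has an eigenvalue below $1/\ell$, put $\hat f=0$. Otherwise, define

$$Z=\Big(\frac{Y^{(1)}}{\hat\Sigma_{11}^{1/2}},\pm\frac{Y^{(2)}}{\hat\Sigma_{22}^{1/2}}\Big),\qquad r=\frac{|\hat\Sigma_{12}|}{(\hat\Sigma_{11}\hat\Sigma_{22})^{1/2}},$$

with the minus sign when $\hat\Sigma_{12}<0$. Let $\hat\phi_l(\xi)$ be the average of $e^{i\langle\xi,Z\rangle}1\{|Z|\le n^{1/4}\}$ over group $l$.

*Step 2: low frequencies.* If $\hat\phi_0$ has a zero in $|\xi|\le1/\ell$, put $\hat f=0$. Otherwise, obtain $\hat G(t^2)$ for $0\le t\le1/\ell$ by integrating (5) from $\hat G(0)=0$, with $\hat\phi_0$ in place of $\phi$ and $v=\sigma_1^2/\hat\Sigma_{11}$. On this range, set

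$$\hat g(t)=\min\{1,e^{\hat G(t^2)}\},\qquad\hat A(t)=\tfrac12\log|\hat\phi_0(t,0)\hat\phi_0(0,t)|-\hat G(t^2).$$

*Step 3: logarithms and signs.* Call a radius $\rho$ *visible* if $|\hat\phi_0|\ge8\nu$ on the ellipse $U=\rho^2$. On visible ellipses, put $\zeta_l=\hat\phi_l/\hat\phi_0-1$ and

$$\hat\lambda=\log|\hat\phi_0|+\operatorname{Re}\sum_{j=1}^K\frac{(-1)^{j+1}}j\zeta_1\cdots\zeta_j,\qquad\hat\Psi(s,t)=\frac{\hat\lambda(s,t)+\hat\lambda(t,s)}2.$$

Parametrize the ellipse by the polar angle, and average a continuous argument of $\hat\phi_0$ over $[0,2\pi]$. Let $\varsigma(\rho)$ be the sign of the cosine of this average.

*Step 4: choice of shells.* Let $I_j=[j\ell^{-6},(j+1)\ell^{-6}]$. Let $e_j$ be a fixed smooth density supported in $(0,1)$, transported affinely to $\{y^2:y\in I_j\}$. Put $\psi(s)=\ell^2\psi_0(\ell s)$, where $\psi_0$ is fixed, smooth and supported in $(0,1/2)$, with $\int2s\psi_0(s)ds=1$.

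For $1/\ell<\rho\le n^{1/4}$, consider the intervals $I_j\subset[0.8\rho,2\rho]$ that consist of visible radii. Among convex combinations $e$ of the corresponding $e_j$, choose measurably one whose kernel (3) minimizes

$$V(k)=\sum_{s\in\{0,s_\rho\}}\int\frac{|k|}{w}(s,t)\,dt+\Big(\int_0^{s_\rho}\!\!\int\Big|\frac{\partial_sk}{w}\Big|^2dt\,ds\Big)^{1/2}.$$

Here $w(s,t)=\min\{|\hat\phi_0(s,t)|,|\hat\phi_0(t,s)|\}$. This is a finite-dimensional convex problem. For the minimizer, set

$$\eta(\rho)=\nu\big[\ell^2\rho^2+w(s_\rho,s_\rho)^{-1}+V(k)\big].$$

Put $\eta(\rho)=\infty$ if $\rho$ is not visible, if no interval is available, or if $\rho>n^{1/4}$.

*Step 5: inversion.* For $\rho>1/\ell$, let $\hat g(\rho)=0$ if $\eta(\rho)>1$. Otherwise, let

$$\hat g(\rho)=\varsigma(\rho)\min\Big\{1,\exp\Big[\hat\Psi(s_\rho,s_\rho)-2\Lambda_k(\hat\Psi)+2s_\rho^2\int\psi'\hat A\Big]\Big\}.$$

The estimator is defined by $\mathcal F\hat f(\gamma)=e^{i\langle\gamma,\hat\mu\rangle}\hat g(|\gamma|_{\hat\Sigma})$. It does not depend on $\alpha$, $\beta$, $Q$ or $L$.

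From now on,

$$\kappa=d+\max\{4\beta,\,2\beta+3\}.$$

**Theorem 1:** *Let $d\ge2$, $\alpha>d/2$ and $\beta\ge0$. Then*

$$\sup_{\mathcal E_\alpha(Q)\times\mathcal N_\beta(L,\sigma)}\mathbb E\|\hat f-f\|_2^2\le M(\log N)^MN^{-\frac{2\alpha}{2\alpha+\kappa}}.$$

For comparison, suppose that $f$ is radial and the error law is known. Dividing the empirical characteristic function of $Y^{(1)}$ by $a_1$ estimates $g$. Truncation at frequency $R$ gives risk at most $C(R^{d+2\beta}/N+R^{-2\alpha})$, which explains the second row of the table. The next result shows that the larger exponent $\kappa$ is unavoidable for unknown errors.

**Theorem 2:** *Let $d\ge2$, $\alpha>d/2$ and $\beta>1/2$. Let $Q$ and $L$ be sufficiently large in terms of $d,\alpha,\beta,\sigma$. Then*

$$\inf_T\sup_{\mathcal S_\alpha(Q)\times\mathcal N_\beta(L,\sigma)}\mathbb E\|T-f\|_2^2\ge c\,(N\log^2N)^{-\frac{2\alpha}{2\alpha+\kappa}},$$

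*where $T$ ranges over all estimators. If $\beta>3/2$, the factor $\log^2N$ can be omitted.*

The two terms in $\kappa$ come from two constructions, both with part of $\mathcal Ff$ concentrated near a large sphere. In the first, a Gaussian factor is exchanged between that part and the errors, while the error transforms are unchanged near zero. This gives $2\beta+3$. In the second, that part is multiplied by a constant, and the error transforms compensate exactly on the circles where the sphere meets the coordinate planes. This gives $4\beta$.

## V. DECONVOLUTION WITH KNOWN CENTER AND SHAPE

In this section, $f\in\mathcal S_\alpha^\Sigma(Q)$ with $\Sigma$ known, and we use $\hat\mu=0$ and $\hat\Sigma=\Sigma$ in Step 1. The assumptions $d\ge2$ and $\alpha>d/2$ remain in force.

### A. CASE 1: X IS RADIAL AND THE VARIANCES ARE KNOWN

Here the estimator uses only $\sigma_1^2$. We consider the pointwise loss of [2]. Put $d_0=1$ if $x_0\ne0$, and $d_0=d$ if $x_0=0$.

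**Theorem 3:** *For fixed $x_0$ and $\beta\ge0$,*

$$\sup_{\mathcal S_\alpha(Q)\times\mathcal N_\beta(L,\sigma)}\mathbb E|\hat f(x_0)-f(x_0)|^2\le M(\log N)^MN^{-\frac{2\alpha-d_0}{2\alpha+\kappa}}.$$

*If $1/2<\beta\le3/2$ and $Q,L$ are sufficiently large, every estimator has maximum risk at least $c(N\log^2N)^{-(2\alpha-d_0)/(2\alpha+\kappa)}$.*

For this range of $\beta$, the slower rate at the origin found in [2] therefore persists with unknown errors.

### B. CASE 2: X IS RADIAL AND THE VARIANCES ARE UNKNOWN

An isotropic Gaussian vector is radial and has independent coordinates, so it can be attributed to either the signal or the errors. Consequently, the variance assumption in Theorem 1 cannot simply be dropped.

**Theorem 4:** *If $\beta>1/2$ and $Q,L$ are sufficiently large, then*

$$\inf_T\sup_{\mathcal S_\alpha(Q)\times\mathcal N_\beta(L)}\mathbb E\|T-f\|_2^2\ge c(\log N)^{-2}.$$

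### C. CASE 3: X IS CORRELATED AND THE VARIANCES ARE UNKNOWN

The Gaussian ambiguity disappears when $\Sigma$ is not diagonal. Relabel the coordinates so that $\Sigma_{12}\ne0$. Modify the estimator by using (6) instead of (5), using (4) instead of (3), and omitting the term $\int\psi'\hat A$. It then depends only on the data and on $\Sigma$.

**Theorem 5:** *If $\Sigma$ is a known positive definite correlation matrix with $\Sigma_{12}\neq0$, and $\beta\ge0$, then*

$$\sup_{\mathcal S^\Sigma_\alpha(Q)\times\mathcal N_\beta(L)}\mathbb E\|\hat f-f\|_2^2\le M(\log N)^MN^{-\frac{2\alpha}{2\alpha+d+4\beta}}.$$

*Suppose further that all off-diagonal entries of $\Sigma$ equal $\cos(p\pi/q)$, with $p$ odd, $q$ even and $0<p/q<1/2$. Assume that $\beta>3/2$, or that $d=2$ and $\beta>1/2$. Then, for sufficiently large $Q,L$, every estimator has maximum risk at least $cN^{-2\alpha/(2\alpha+d+4\beta)}$.*

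The correlations covered by this lower bound are dense in $(0,1)$.

## VI. DISCUSSION

Besides reducing dimension, symmetry of the signal can reveal the distribution of the errors. For light-tailed elliptical signals and independent ordinary smooth errors of known variance, Theorems 1 and 2 give the exact exponent of the integrated risk for every $d\ge2$, $\alpha>d/2$ and $\beta>1/2$.

Several questions remain. We have not determined the correct logarithmic factors. We do not claim that the pointwise upper bound is optimal for $\beta>3/2$, or that the rate in Theorem 5 is optimal outside the stated cases. Errors with Fourier zeros and signals with polynomial tails are not covered. Finally, the estimator was designed for rate calculations, and its finite-sample behavior has not been studied.

## APPENDIX: PROOFS

We write $x\preceq y$ if $x\le C\ell^Cy$. An event holds *with high probability* if its complement has probability $O(N^{-m})$ for every $m$, uniformly over the classes and over any radius involved.

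### A. PROOF OF PROPOSITION 1

We have $U=(1-r^2)s^2+z^2$ and $(1-r^2)s_\rho^2\le\rho^2/2$. Hence

$$z^2\ge0.14\rho^2\quad\text{on the support of }k,\qquad0\le s\le s_\rho.\tag{7}$$

Thus $k$ is smooth, and integration by parts gives $\Lambda_k(\Psi)=\int_0^{s_\rho}\int k\,\partial_s\Psi\,dt\,ds$. Moreover,

$$\partial_s\Psi=2\big((1-r^2)s+rz\big)G'(U)+A'(s).$$

For fixed $s$, terms odd in $z$ integrate to zero, and $\int F(U)e(U)|z|\,dt=\int Fe$ for continuous $F$.

For the kernel (3), it follows that

$$\int k\,\partial_s\Psi\,dt=(1-s_\rho^2\psi(s))\Big[2(1-r^2)s\int G'e+A'(s)\Big].$$

Since $\int_0^{s_\rho}2s(1-s_\rho^2\psi)ds=0$ and $A(0)=0$, integration in $s$ gives $A(s_\rho)+s_\rho^2\int\psi'A$.

For the kernel (4), the coefficient of $G'(U)$ is

$$2r^{-1}e(U)\big(r^2z^2-(1-r^2)^2s^2\big)\operatorname{sgn}z,$$

which is odd in $z$. Also $\int k\,dt=1$. Hence $\int k\,\partial_s\Psi\,dt=A'(s)$, which proves (ii). □

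### B. PROOF OF THEOREM 1

**Lemma 1:** *We have $|\mu|\le C$, the eigenvalues of $\Sigma$ lie in $[c,C]$, and*

$$\|g^{(j)}\|_\infty\le C^{j+1}j!,\qquad\int_0^\infty g(\rho)^2(1+\rho)^{2\alpha}\rho^{d-1}d\rho\le C.\tag{8}$$

*For symmetric $\Sigma'$ sufficiently close to $\Sigma$, the function $g(|\cdot|_{\Sigma'})-g(|\cdot|_\Sigma)$ has norm at most $C\|\Sigma'-\Sigma\|$ in $L_\infty(\mathbb R^d)$, $L_2(\mathbb R^d)$, $L_2(\mathbb R^2\times\{0\})$, and $C^2$ of any fixed ball.*

*Proof:* The exponential moment bounds $\mu$ and $\Sigma$ from above. Since $\alpha>d/2$, we have $\int|\mathcal Ff|\le C$ and thus $f\le C$. Together these bounds show that every slab of width $c$ has probability at most $1/2$, which bounds $\Sigma$ from below.

The function $g$ is the characteristic function of $\langle X-\mu,y\rangle$ whenever $|y|_\Sigma=1$. Hence (8) follows from the two conditions defining the class.

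For $R\ge1$ and $I=[R,2R]$, (8) gives $\|g\|_{L_2(I)}\le CR^{-\alpha-(d-1)/2}$ and $\|g\|_{H^m(I)}\le C_mR^{1/2}$. We use the Sobolev interpolation inequality

$$\|g\|_{H^2(I)}\le C_m\|g\|_{L_2(I)}^{1-2/m}\|g\|_{H^m(I)}^{2/m}.$$

As $\alpha>1$, a large $m$ yields $\|g\|_{H^2(I)}\le CR^{-(d+1)/2-c}$. Therefore

$$\sup_{\rho\ge0}\rho|g'(\rho)|+\int_0^\infty g'(\rho)^2(\rho^3+\rho^{d+1})\,d\rho\le C.$$

Along $\Sigma_u=\Sigma+u(\Sigma'-\Sigma)$, we have $|\partial_ug(|\gamma|_{\Sigma_u})|\le C\|\Sigma'-\Sigma\|\,\rho|g'(\rho)|$ with $\rho=|\gamma|_{\Sigma_u}$. Integration in $u$ proves the first three norm bounds. The last holds because $g(|\gamma|_{\Sigma'})$ is the characteristic function of $X-\mu$ evaluated at $\Sigma^{-1/2}\Sigma'^{1/2}\gamma$, and that function has bounded derivatives. □

In what follows, $\phi$ is given by (1) with the value of $r$ from Step 1. The factors $a$ and $b$ are the characteristic functions of the first two coordinates of $\mu+\varepsilon$, rescaled as in $Z$. Thus the identities of Section III hold exactly for $\phi$, although $\phi$ only approximates the characteristic function of $Z$.

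**Lemma 2:** *With high probability, the following hold. Expectations and densities are conditional on the preliminary group.*

1. $|\hat\mu-\mu|+\|\hat\Sigma-\Sigma\|\le C\nu/\sqrt\ell$.
2. *The density of $Z$ is at most $C$, and $\|\mathbb E\hat\phi_l-\phi\|_2\le\nu$.*
3. $\sup_{|\xi|\le\sqrt n}|\hat\phi_l(\xi)-\phi(\xi)|\le\nu$ *for $l=0,\dots,K$.*
4. *The derivatives of $\hat\phi_0-\phi$ of order at most two are bounded by $\nu$ on the unit disc.*

*Proof:* Fourth moments are bounded, so truncation changes moments of order at most two by $O(n^{-1/2})$. The truncated summands are bounded by $\sqrt n$ and have bounded variances. Bernstein's inequality gives part 1, with failure probability at most $C\exp(-c\ell^{3/2})$.

Condition on a preliminary group satisfying part 1. By (8), the characteristic function of $Z$ has $L_1$-norm at most $C$, so its density is bounded. By Lemma 1, that characteristic function differs from $\phi$ by $o(\nu)$ in the norms appearing in parts 2–4. Truncation adds $O(n^{-1/2})$ in each norm. For the $L_2$-norm, this follows from Plancherel's identity, the bounded density, and $\mathbb P(|Z|>n^{1/4})\le C/n$.

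At a fixed $\xi$, Bernstein's inequality shows that $\hat\phi_l$ and its first two derivatives are within $\nu/4$ of their means, except with probability $C\exp(-c\ell^2)$. These functions and their means have Lipschitz constants at most $Cn^{3/4}$. A union bound over a net of polynomial size completes the proof. □

Denote the event of Lemma 2 by $\Omega$. On it, $r\le1-c$ and $|a(t)|,|b(t)|\ge c(1+|t|)^{-\beta}$. Moreover, all frequencies used by the estimator lie in the disc $|\xi|\le\sqrt n$.

**Lemma 3:** *On $\Omega$, we have $|\hat\Psi-\Psi|\le C\nu/w$ on visible ellipses in this disc. Let $H$ be a bounded real function that vanishes off these ellipses and depends only on the preliminary group and group $0$. Then, with high probability,*

$$\Big|\int H(\hat\Psi-\Psi)\Big|\le C\nu\|H/w\|_2.$$

*Proof:* By symmetrization, it suffices to treat $\hat\lambda-\log|\phi|$, with $|\hat\phi_0|$ in place of $w$. Put $\zeta=\phi/\hat\phi_0-1$. On $\Omega$, we have $|\zeta|\le1/8$ and $|\zeta_l|\le1/4$. Expanding $\log(1+\zeta)$ and telescoping $\zeta_1\cdots\zeta_j-\zeta^j$ gives

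$$\hat\lambda-\log|\phi|=\operatorname{Re}\sum_{l=1}^Kc_l\frac{\hat\phi_l-\phi}{\hat\phi_0}+O\Big(\frac{\nu N^{-2}}{|\hat\phi_0|}\Big),\tag{9}$$

where

$$c_l=\zeta_1\cdots\zeta_{l-1}\sum_{j=l}^K\frac{(-1)^{j+1}}j\zeta^{j-l},\qquad|c_l|\le2\cdot4^{1-l}.$$

This proves the pointwise bound.

For the integral, condition on the groups preceding group $l$, and suppose that they satisfy their conditions in Lemma 2. Then $H_l=Hc_l/\hat\phi_0$ is fixed, and $\int H_l\hat\phi_l$ is an average of independent copies of $\mathcal FH_l(Z)1\{|Z|\le n^{1/4}\}$.

By the bounded density and Plancherel's identity, these summands have second moment at most $C\|H_l\|_2^2$. Their modulus is at most $\|H_l\|_1\le\sqrt{\pi n}\|H_l\|_2$. Bernstein's inequality and part 2 of Lemma 2 give

$$\Big|\int H_l(\hat\phi_l-\phi)\Big|\le2\nu\|H_l\|_2,$$

except with probability $C\exp(-c\ell^2)$. Sum over $l$, and bound the remainder in (9) by the Cauchy–Schwarz inequality. □

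**Lemma 4:** *On $\Omega$, $|\hat g-g|\le C\nu$ on $[0,1/\ell]$. For each $\rho>1/\ell$, with high probability,*

$$|\hat g(\rho)-g(\rho)|\le C|g(\rho)|\min\{1,\eta(\rho)\}.$$

*Proof:* We have $|\phi-1|\le C/\ell$ for $|\xi|\le1/\ell$. Hence (5) and part 4 of Lemma 2 show that $\hat G$, $\hat g$ and $\hat A$ have errors $O(\nu)$ in Step 2.

The second assertion is immediate when $\eta(\rho)>1$, so assume $\eta(\rho)\le1$. On $\Omega$, $g$ has no zero at the visible radii involved, and Proposition 1 applies. Use the pointwise bound of Lemma 3 for $\hat\Psi(s_\rho,s_\rho)$ and for the two line integrals in $\Lambda_k$. Use its integral bound for the double integral. Since $\|\psi'\|_1\le C\ell^2$, identity (2) shows that the exponent in Step 5 is within $C\eta(\rho)$ of $\log|g(\rho)|$.

It remains to check the sign. The continuous arguments of $a$ and $b$ that vanish at zero are odd functions. Their contributions therefore average to zero around the ellipse, and the average argument of $\phi$ equals $\arg g(\rho)$ modulo $2\pi$. Replacing $\phi$ by $\hat\phi_0$ changes this average by at most $\arcsin(1/8)$ modulo $2\pi$. Thus $\varsigma(\rho)=\operatorname{sgn}g(\rho)$. Finally, truncation at one cannot increase the error. □

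The next lemma shows that a non-negligible value of $g$ is always close to a shell of usable width.

**Lemma 5:** *If $\rho>1/\ell$ and $|g(\rho)|\ge1/N$, there is an interval $I_j\subset[\rho-2\ell^{-2},\rho+2\ell^{-2}]$ on which $|g|\ge|g(\rho)|/2$.*

*Proof:* Let $m_i=\max\{|g(y)|:|y-\rho|\le i\ell^{-3}\}$. Since $1/N\le m_i\le1$, some $i\le\log_2N$ satisfies $m_{i+1}\le2m_i$. Let $x$ be a point at which $m_i$ is attained.

On $|y-x|\le\ell^{-3}$, we have $|g|\le2m_i$. By (8), the Taylor polynomial of degree $K$ at $x$ approximates $g$ there within $C(C\ell^{-3})^{K+1}\le m_i/10$. Markov's polynomial inequality bounds the derivative of this polynomial by $3K^2\ell^3m_i$. Hence, for $|y-x|\le\ell^{-6}$,

$$|g(y)|\ge m_i(1-C/\ell-1/10)\ge m_i/2.$$

Take an interval $I_j$ containing $x$. □

**Lemma 6:** *Let $P=(\rho_0,1.1\rho_0]\subset(1/\ell,n^{1/4}]$ and $R=1+\rho_0$. On $\Omega$,*

$$\int_Pg^2\min\{1,\eta^2\}\rho^{d-1}d\rho\preceq R^\kappa/N.$$

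*Proof:* We have

$$|\phi(s,t)|\ge c|g(\sqrt U)|(1+|s|)^{-\beta}(1+|t|)^{-\beta}.\tag{10}$$

Put $\delta_0=C\nu R^{2\beta}$ with $C$ large. Every radius at most $1.2\rho_0$ at which $|g|\ge\delta_0/2$ is then visible. On its ellipse, $w$ also satisfies the lower bound (10), with a smaller constant. The part of $P$ where $|g|<\delta_0$ contributes at most $C\nu^2R^{d+4\beta}$.

Divide the rest into $O(\ell)$ nonempty sets $P_\delta=\{\rho\in P:\delta\le|g(\rho)|<2\delta\}$, where $\delta=2^i\delta_0$. Fix $\delta$, and let $J$ be the number of distinct intervals that Lemma 5 assigns to points of $P_\delta$. Then $P_\delta$ has measure at most $\min\{J,R\}$. These intervals lie in $[0.9\rho_0,1.2\rho_0]$ and satisfy $|g|\ge\delta/2$, so they are available in Step 4 for every $\rho\in P_\delta$.

We bound the minimum of $V$ by taking $e$ to be the average of their densities $e_j$. Then

$$e\preceq(JR)^{-1},\qquad|e'|\preceq(JR^2)^{-1}.$$

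By (7) and $\partial_tU=2z$, each section $\{t:k(s,t)\neq0\text{ or }\partial_sk(s,t)\ne0\}$ has measure at most $CJ$. On these sections, $|z|+|\partial_sU|\le CR$.

The part $|z|e(U)$ of the kernel has $s$-derivative $\preceq1/J$ in modulus. It is supported on a set of area at most $CJR$, where $w\ge c\delta R^{-2\beta}$.

The part $s_\rho^2\psi(s)|z|e(U)$ has $s$-derivative $\preceq R^2/J$ in modulus. It is supported in $0\le s\le1$, on a set of area at most $CJ$, where $w\ge c\delta R^{-\beta}$.

Finally, $\int|k|dt\le C$ at $s=0$ and at $s=s_\rho$. Therefore, for $\rho\in P_\delta$,

$$\eta(\rho)^2\preceq\frac1N\Big[R^4+\frac{R^{4\beta}}{\delta^2}+\frac{R^{4\beta+1}}{J\delta^2}+\frac{R^{2\beta+4}}{J\delta^2}\Big].\tag{11}$$

Multiply by $g^2\rho^{d-1}$ and integrate over $P_\delta$. By (8), the first term contributes $\preceq R^{4-2\alpha}/N\le R^d/N$. For the others, use $g^2\le4\delta^2$ and the bound on the measure of $P_\delta$. The second and third contribute $\preceq R^{d+4\beta}/N$, and the fourth contributes $\preceq R^{d+2\beta+3}/N$. Summing over $\delta$ proves the lemma. □

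#### 1) PROOF OF THEOREM 1

Partition the half-line into $[0,1/\ell]$ and the blocks $(1.1^i/\ell,1.1^{i+1}/\ell]$, $i\ge0$. For each block $P$, put $R_P=1+\inf P$. Lemmas 4 and 6, Fubini's theorem and (8) give

$$\mathbb E\Big[1_\Omega\int_P|\hat g-g|^2\rho^{d-1}d\rho\Big]\preceq\min\{R_P^\kappa/N,\;R_P^{-2\alpha}\}.\tag{12}$$

The exceptional events in Lemma 4 are negligible here, because $|\hat g|\le1$ and $\hat g=0$ beyond $n^{1/4}$. For blocks extending beyond $n^{1/4}$, Lemma 6 is not needed: the second term in the minimum is the smaller one, since $2\alpha+\kappa>4$.

The two terms balance at $R_P=N^{1/(2\alpha+\kappa)}$, so the sum of (12) over all blocks is $\preceq N^{-2\alpha/(2\alpha+\kappa)}$. On $\Omega$, Plancherel's identity, Lemma 1 and $\int|\gamma|^2|\mathcal Ff|^2\le C$ yield

$$\|\hat f-f\|_2^2\le C\int_0^\infty|\hat g-g|^2\rho^{d-1}d\rho+C\|\hat\Sigma-\Sigma\|^2+C|\hat\mu-\mu|^2.$$

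The last two terms are $\preceq1/N$. Outside $\Omega$, the loss is bounded by a power of $N$, so its contribution is negligible. □

### C. PROOF OF THEOREM 2

We use Le Cam's method in the following form [18, Th. 2.2]. Suppose that two parameters give single-observation laws with $\chi^2\le C/N$. Then the $N$-fold products have bounded $\chi^2$-divergence, and the minimax squared risk is at least a constant times the squared distance between the two targets.

Under the first hypothesis, let $a_j$ be the characteristic function

$$\tfrac12(1+t^2)^{-\beta/2}+\tfrac12e^{-|t|}(1+|t|+t^2/3),$$

rescaled to have variance $\sigma_j^2$. Its first component is a mixture of $N(0,2y)$ laws, with $y$ gamma distributed of shape $\beta/2$. Its second has density proportional to $(1+x^2)^{-3}$.

The corresponding density $\pi_j$ thus satisfies $\pi_j(x)\ge c(1+|x|)^{-6}$. If $\beta<1$, restricting the mixture to $y\in[x^2,2x^2]$ also gives $\pi_j(x)\ge c|x|^{\beta-1}$ for $|x|\le1$. Moreover, $a_j\in C^4$, $a_j(t)\ge c(1+|t|)^{-\beta}$, and

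$$|a_j^{(m)}(t)|\le C(1+|t|)^{-\beta-m},\qquad t\ne0,\quad m\le6.$$

Under the second hypothesis, the error transforms will be $a_je^B$.

**Lemma 7:** *Let $R\ge1$. Let $B$ be smooth, real, even and supported in $|t|\le C_0R$, with $B(0)=0$ and*

$$|B^{(m)}(t)|\le C_0\theta R^{-2}(1+|t|)^{2-m},\qquad m\le6.$$

*For a sufficiently small $\theta>0$, independent of $R$, the function $a_je^B$ is the characteristic function of a symmetric density between $\pi_j/2$ and $2\pi_j$.*

*Proof:* Put $u=a_j(e^B-1)$. Since $B(0)=0$, the derivative $u^{(5)}$ has no jump at zero and is absolutely continuous. For $m\le6$,

$$\|u^{(m)}\|_1\le C\theta R^{-2}\int_0^{C_0R}(1+t)^{2-\beta-m}dt.$$

Taking $m=6$ gives $|\mathcal F^{-1}u(x)|\le C\theta|x|^{-6}$. If $\beta\ge1$, taking $m=0$ gives $|\mathcal F^{-1}u|\le C\theta$. If $\beta<1$, taking $m=0,1$ gives

$$|\mathcal F^{-1}u(x)|\le C\theta\min\{R^{1-\beta},R^{-\beta}|x|^{-1}\}\le C\theta|x|^{\beta-1}.$$

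Hence $|\mathcal F^{-1}u|\le\pi_j/2$ for small $\theta$. This function is real and even, with integral $u(0)=0$. □

Fix such a $\theta$ in each construction below. Both error laws belong to $\mathcal N_\beta(L)$ for large $L$. If $B$ vanishes near zero, both belong to $\mathcal N_\beta(L,\sigma)$.

**Lemma 8:** *Let $f_0,f_1\in\mathcal E_\alpha(Q)$ be the two signal densities, and put $\Delta(\gamma)=\mathcal Ff_1(\gamma)e^{\sum_jB(\gamma_j)}-\mathcal Ff_0(\gamma)$. The two laws of $Y$ satisfy*

$$\chi^2\le C\max_{m\in\{0,1,2,3\}^d}\int|\partial^m\Delta|^2\prod_j(1+|\gamma_j|)^{-2\beta}d\gamma.$$

*Proof:* The density $f_0$ gives mass at least $1/2$ to a fixed ball. Under the first hypothesis, the density of $Y$ is therefore at least $c\prod_j(1+y_j^6)^{-1}$. The difference of the two densities has transform $\Delta\prod_ja_j$. Apply Plancherel's identity and the Leibniz rule. □

We now construct the signals. Fix a correlation matrix $\Sigma$, a large $R$, a width $W\in\{1,R\}$, and a real function $h$ with $|h|\le1$. Put $\delta=R^{-\alpha}(WR^{d-1})^{-1/2}$ and

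$$\Gamma(\gamma)=\int_{R\le|y|\le R+W}e^{-|\Sigma^{1/2}\gamma-y|^2/2}h(|y|)\,dy.$$

Then $\Gamma$ depends only on $|\gamma|_\Sigma$, and

$$|\partial^m\Gamma(\gamma)|\le C_m\exp\{-\operatorname{dist}(|\gamma|_\Sigma,[R,R+W])^2/4\}.\tag{13}$$

Let $E_0=1$. Let $E_1$ be either the constant $e^{-\theta}$ or, when $\Sigma=I$, the function $e^{-\theta|\gamma|^2/R^2}$. Define

$$\mathcal Ff_i=c_ie^{-|\gamma|_\Sigma^2}+\delta E_i\Gamma,\qquad c_i=1-\delta E_i(0)\Gamma(0).$$

**Lemma 9:** *For large $Q$ and $R$, both $f_i$ belong to $\mathcal S_\alpha^\Sigma(Q)$. If $W=1$ and $h=1$, then $\|f_1-f_0\|_2^2\ge cR^{-2\alpha}$.*

*Proof:* A linear change of variables reduces the proof to $\Sigma=I$. Let $\varphi_\vartheta$ be the $N(0,\vartheta I)$ density. For $\tau\ge0$ and $\vartheta=1+2\tau$, completing the square gives

$$\mathcal F^{-1}[e^{-\tau|\cdot|^2}\Gamma](x)=\varphi_\vartheta(x)\int_{R\le|y|\le R+W}e^{-\tau|y|^2/\vartheta}\cos\frac{\langle y,x\rangle}{\vartheta}\,h(|y|)\,dy.\tag{14}$$

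Since $\delta WR^{d-1}\le R^{d/2-\alpha}\to0$, we have $\varphi_2/2\le f_i\le2\varphi_2$. This proves positivity and the exponential moment bound, and the choice of $c_i$ gives total mass one. The Sobolev bound follows from (13) and $\delta^2WR^{d-1+2\alpha}=1$.

If $W=1$ and $h=1$, then $\Gamma\ge c$ and $1-E_1\ge1-e^{-\theta}$ on $R\le|\gamma|\le R+1$. The Gaussian terms are exponentially small there. Integration over this shell proves the separation. □

In the next two lemmas, $R$ is at least a fixed positive power of $N$, so terms of order $e^{-cR^2}$ are negligible. We use the decomposition

$$\Delta=(c_1-c_0)e^{-|\gamma|_\Sigma^2+\sum B(\gamma_j)}+c_0e^{-|\gamma|_\Sigma^2}\big(e^{\sum B(\gamma_j)}-1\big)+\delta\Gamma\big(E_1e^{\sum B(\gamma_j)}-1\big).\tag{15}$$

Its first term is negligible by (13). Let $\chi_0$ be a smooth even function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

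**Lemma 10:** *Let $\Sigma=I$, $\beta>1/2$ and $E_1=e^{-\theta|\gamma|^2/R^2}$. There is a function $B$ as in Lemma 7, vanishing near zero, such that for either value of $W$,*

$$\chi^2\le C\big(\ell^2R^{-2\alpha-d-2\beta-3}+N^{-2}\big).$$

*Proof:* Put $S=\sqrt{2\ell}$ and

$$B(t)=\theta(t/R)^2\big(1-\chi_0(t/S)\big)\chi_0\big(t/(3R)\big).$$

The second term of (15) vanishes for $|\gamma|\le S$. It therefore contributes at most $Ce^{-S^2}=CN^{-2}$ in Lemma 8.

By (13), we may restrict the third term to $R/2\le|\gamma|\le3R$. There,

$$\log E_1+\sum_jB(\gamma_j)=-\theta R^{-2}\sum_j\gamma_j^2\chi_0(\gamma_j/S).$$

This function and its derivatives are $O(\ell R^{-2})$.

By symmetry, suppose that $\gamma_1$ is the largest coordinate in modulus. Then $|\gamma_1|\ge cR$ and $|\partial|\gamma|/\partial\gamma_1|\ge c$. Integrating $|\partial^m\Gamma|^2(1+|\gamma_1|)^{-2\beta}$ in $\gamma_1$ gives at most $CWR^{-2\beta}$. The remaining weights are integrable because $\beta>1/2$. The contribution is thus at most $C\delta^2W\ell^2R^{-2\beta-4}$, as claimed. □

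**Lemma 11:** *Let all off-diagonal entries of $\Sigma$ equal $\cos\omega$, where $\omega=p\pi/q\in(0,\pi/2]$ with $p$ odd and $q$ even. Assume that $\beta>3/2$, or that $d=2$ and $\beta>1/2$. For $W=1$ and $E_1=e^{-\theta}$, there is a function $B$ as in Lemma 7, vanishing near zero, such that*

$$\chi^2\le CR^{-2\alpha-d-4\beta}.$$

*Proof:* Since $q$ is even, there is an even polynomial $P_q$ with $P_q(\sin u)=\cos qu$. Choose a smooth $\chi_1$ that vanishes on $[1/2,\infty)$ and satisfies $\chi_1(x)+\chi_1(-x)=1$. Put

$$F(x)=\chi_1\big(P_q(x\sin\omega)\big)\chi_0\big(\tfrac12x\sin\omega\big),\qquad B(t)=\theta F(t/R).$$

As $P_q(0)=1$ and $P_q(\sin\omega)=-1$, we have $F=0$ near zero and $F=1$ near $\pm1$. In particular, Lemma 7 applies, and the second term of (15) is negligible. The third is $\delta\Gamma(e^{\theta D(\gamma/R)}-1)$, where

$$D(x)=\sum_jF(x_j)-1.$$

The ellipsoid $|x|_\Sigma=1$ meets each two-dimensional coordinate plane in the curve

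$$(\sin u,\ \sin(\omega-u))/\sin\omega,\qquad0\le u\le2\pi.$$

Since $\cos q(\omega-u)=-\cos qu$, the function $D$ vanishes on all these curves. It also vanishes in a neighborhood of each point where the ellipsoid meets a coordinate axis.

By symmetry, assume $|\gamma_1|\ge\dots\ge|\gamma_d|$, and write $\gamma'=(\gamma_3,\dots,\gamma_d)$. By (13), it suffices to integrate over $\big||\gamma|_\Sigma-R\big|\le cR$ for a small $c$. Because $D$ vanishes near the axes, only points with $|\gamma_1|,|\gamma_2|\ge cR$ contribute.

The function $D$ is Lipschitz. Comparing $\gamma/R$ with the point of the ellipsoid in the direction $(\gamma_1,\gamma_2,0,\dots,0)$ gives

$$|D(\gamma/R)|\le C\big(\big||\gamma|_\Sigma-R\big|+|\gamma'|\big)/R.$$

All derivatives of $D(\gamma/R)$ of positive order are $O(1/R)$.

For fixed $\gamma'$, the function $|\gamma|_\Sigma^2$ is quadratic in $(\gamma_1,\gamma_2)$ with a fixed positive definite Hessian. The set where $j\le|\gamma|_\Sigma\le j+1$ therefore has area at most $C(j+1)$. Lemma 8 and (13) now give

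$$\chi^2\le C\delta^2R^{-4\beta}R^{-2}R\int(1+|\gamma'|^2)\prod_{j\ge3}(1+|\gamma_j|)^{-2\beta}d\gamma'.$$

The integral is finite for $\beta>3/2$ and is absent for $d=2$. Since $\delta^2=R^{-2\alpha-d+1}$, the result follows. □

#### 1) PROOF OF THEOREM 2

Take $\Sigma=I$, $W=1$ and $h=1$. If $1/2<\beta\le3/2$, apply Lemma 10 with $R=(N\ell^2)^{1/(2\alpha+\kappa)}$. If $\beta>3/2$, apply Lemma 11 with $\omega=\pi/2$ and $R=N^{1/(2\alpha+\kappa)}$. In both cases $\chi^2\le C/N$, and Lemma 9 gives squared separation at least $cR^{-2\alpha}$. Le Cam's method completes the proof. □

### D. PROOF OF THEOREM 3

Let $\Phi_d(y)$ be the average of $\cos(yu_1)$ over unit vectors $u\in\mathbb R^d$. It is a constant multiple of $y^{1-d/2}J_{d/2-1}(y)$, where $J_{d/2-1}$ is the Bessel function. The standard Bessel asymptotics give $|\Phi_d(y)|+|\Phi_d'(y)|\le C(1+y)^{-(d-1)/2}$ and, for large $R$,

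$$\int_R^{2R}|\Phi_d(\rho|x_0|)|\rho^{d-1}d\rho\ge cR^{(d+d_0)/2}.\tag{16}$$

Lemmas 1–6 apply when $\hat\Sigma=\Sigma$ is given, because the normalization of $\Sigma$ was used only to estimate it. By Fourier inversion and the Cauchy–Schwarz inequality on each block,

$$|\hat f(x_0)-f(x_0)|\le C\sum_PR_P^{d_0/2}\Big(\int_P|\hat g-g|^2\rho^{d-1}d\rho\Big)^{1/2}.$$

Minkowski's inequality, (12) and $\alpha>d/2$ give the upper bound. The complement of $\Omega$ is negligible as before.

For the lower bound, apply Lemma 10 with

$$W=R=(N\ell^2)^{1/(2\alpha+\kappa)},\qquad h(\rho)=\operatorname{sgn}\Phi_d(\rho|x_0|).$$

Then $\chi^2\le C/N$ and $c_0=c_1$. In (14), we have $\vartheta=1+O(R^{-2})$, so the argument of $\Phi_d$ changes by $O(1/R)$. Hence $f_0(x_0)-f_1(x_0)$ is a fixed positive multiple of

$$\delta\int_R^{2R}\Big[(1-e^{-\theta\rho^2/R^2})|\Phi_d(\rho|x_0|)|+O\big(R^{-1-(d-d_0)/2}\big)\Big]\rho^{d-1}d\rho.$$

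By (16) and $\delta=R^{-\alpha-d/2}$, this is at least $cR^{d_0/2-\alpha}$. Le Cam's method gives the claim. □

### E. PROOF OF THEOREM 4

Use the errors of Appendix C with $\sigma_j=1$. Put $R^2=2\ell$ and

$$\mathcal Ff_0=e^{-|\gamma|^2},\qquad\mathcal Ff_1=e^{-(1-\theta/R^2)|\gamma|^2},\qquad B(t)=-\theta(t/R)^2\chi_0(t/R).$$

Both signals belong to $\mathcal S_\alpha(Q)$, and Lemma 7 places both error laws in $\mathcal N_\beta(L)$. The function $\Delta$ vanishes on $[-R,R]^d$, and its derivatives are $O(e^{-3|\gamma|^2/4})$. Lemma 8 gives $\chi^2\le Ce^{-R^2}=CN^{-2}$. Since $\|f_1-f_0\|_2^2\ge cR^{-4}$, Le Cam's method proves the theorem. □

### F. PROOF OF THEOREM 5

Here $r=|\Sigma_{12}|>0$ is fixed. Lemmas 1–3 and 5 are unchanged. Lemma 4 holds by the same proof, with (6) and Proposition 1(ii) in place of (5) and Proposition 1(i).

In the proof of Lemma 6, (7) shows that the kernel (4) satisfies

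$$|k|\le C|z|e(U),\qquad|\partial_sk|\le C\big(e(U)+R^2|e'(U)|\big)\preceq1/J.$$

Thus (11) holds without its last term, and (12) holds with $d+4\beta$ in place of $\kappa$. Since $2\alpha+d+4\beta>4$, the same summation over blocks proves the upper bound.

The lower bound follows from Le Cam's method and Lemmas 9 and 11, with $W=1$, $h=1$ and $R=N^{1/(2\alpha+d+4\beta)}$. □

## REFERENCES

[1] K.-T. Fang, S. Kotz, and K. W. Ng, *Symmetric Multivariate and Related Distributions*. London, U.K.: Chapman & Hall, 1990.

[2] K.-Y. Bak and J.-Y. Koo, "Minimax density estimation under radial symmetry," *IEEE Access*, vol. 11, 2023, doi: 10.1109/ACCESS.2023.3330903.

[3] F. Comte and C. Lacour, "Anisotropic adaptive kernel deconvolution," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, no. 2, pp. 569–609, 2013.

[4] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, no. 3, pp. 1257–1272, 1991.

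[5] J. Johannes, "Deconvolution with unknown error distribution," *Ann. Statist.*, vol. 37, no. 5A, pp. 2301–2323, 2009.

[6] A. Delaigle and P. Hall, "Methodology for non-parametric deconvolution when the error distribution is unknown," *J. Roy. Stat. Soc. B*, vol. 78, no. 1, pp. 231–252, 2016.

[7] I. Kotlarski, "On characterizing the gamma and the normal distribution," *Pacific J. Math.*, vol. 20, pp. 69–76, 1967.

[8] T. Li and Q. Vuong, "Nonparametric estimation of the measurement error model using multiple indicators," *J. Multivariate Anal.*, vol. 65, pp. 139–165, 1998.

[9] F. Comte and J. Kappus, "Density deconvolution from repeated measurements without symmetry assumption on the errors," *J. Multivariate Anal.*, vol. 140, pp. 31–46, 2015.

[10] K. Evdokimov and H. White, "Some extensions of a lemma of Kotlarski," *Econometric Theory*, vol. 28, no. 4, pp. 925–932, 2012.

[11] É. Gassiat, S. Le Corff, and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, vol. 50, no. 1, pp. 303–323, 2022, arXiv:2006.14226.

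[12] J. Capitao-Miniconi and É. Gassiat, "Deconvolution of spherical data corrupted with unknown noise," 2022, arXiv:2203.00654.

[13] J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy, "Deconvolution of repeated measurements corrupted by unknown noise," 2024, arXiv:2409.02014.

[14] C. Butucea and C. Matias, "Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model," *Bernoulli*, vol. 11, no. 2, pp. 309–340, 2005.

[15] D. Belomestny, M. Trabs, and A. B. Tsybakov, "Sparse covariance matrix estimation in high-dimensional deconvolution," *Bernoulli*, vol. 25, no. 3, pp. 1901–1938, 2019.

[16] V. Koltchinskii and M. Li, "Functional estimation in high-dimensional and infinite-dimensional models," arXiv preprint, 2023.

[17] F. John, "The Dirichlet problem for a hyperbolic equation," *Amer. J. Math.*, vol. 63, no. 1, pp. 141–154, 1941.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York, NY, USA: Springer, 2009.
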